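# Noise Distributions with Monotone Minimum Mean-square Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the distributions of additive i.i.d. noise for which the minimum mean-square error (MMSE) of every square-integrable input, of every dimension, is nonincreasing in the signal-to-noise ratio. With no assumption on the noise, this property is equivalent to the less noisy ordering of the scaled channels, and to an explicit positive semidefiniteness condition on the characteristic function. Among noises whose tails decay faster than $e^{-Ax\log x}$ for every $A$, only the Gaussian has the property, and this tail condition is sharp. Some noises have the property without being infinitely divisible, and no fixed input dimension suffices to test it. We also prove a converse to the MMSE data processing inequality for noise densities with a tail heavier than Gaussian, and an extension of Cramér's theorem: an additive-noise channel that is less noisy than a Gaussian channel is Gaussian.**

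***Index Terms*—Minimum mean-square error (MMSE), data processing inequality, less noisy channels, non-Gaussian noise, self-decomposability, wiretap channel.**

## I. Introduction

In Gaussian noise, raising the signal-to-noise ratio (SNR) never increases the minimum mean-square error (MMSE). By the I-MMSE relationship [2], this is the concavity of mutual information in the SNR; finer properties are given in [3]. Wu and Verdú [1, Section V] derived the monotonicity from a data processing inequality and noted that it holds for every stable noise. The example in [1, Remark 3] shows that it fails for Bernoulli noise. This paper determines the noises for which it holds in every dimension.

Let $N$ be a real random variable and $N^n$ a vector of $n$ independent copies of it. For a square-integrable input $X^n$ independent of $N^n$, denote

$$\mathsf{mmse}(V|Y)=\mathbb E\|V-\mathbb E[V|Y]\|^2,\tag{1}$$

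$$\mathsf{mmse}(X^n,N,\mathsf{snr})=\mathsf{mmse}(X^n|\sqrt{\mathsf{snr}}X^n+N^n).\tag{2}$$

We call $N$ *$n$-monotone* if (2) is nonincreasing in $\mathsf{snr}>0$ for every such $X^n$, and *monotone* if it is $n$-monotone for every $n$.

Two sufficient conditions are known.

- The argument of [1] applies whenever $N$ is *self-decomposable*: for each $0<c<1$, $N$ is distributed as $cN$ plus an independent random variable. Stable, Laplace, gamma, logistic and Student laws are examples [4, Section 15]. For noise with a density, this is exactly the condition under which lowering the SNR degrades the channel [5], [6].
- Lehmann's comparison of location experiments [5] covers scalar inputs in log-concave noise.

We know of no earlier necessary and sufficient condition.

Section II studies the less noisy order of Körner and Marton [7] for additive channels. If the characteristic function $\varphi$ of $N$ has no real zeros, define

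$$K_N(s,t)=\frac{\varphi(s-t)}{\varphi(s)\overline{\varphi(t)}},\qquad s,t\in\mathbb R.\tag{3}$$

We show that the less noisy order is governed by the positive semidefinite order of these kernels. For finite alphabets, the description of this order by quadratic forms is due to van Dijk [8] and to Makur and Polyanskiy [9], who also treat additive noise on finite groups.

The main results are in Section III:

- An arbitrary noise $N$ is monotone if and only if $\varphi$ has no real zeros and $K_N(s,t)-K_N(cs,ct)$ is positive semidefinite for every $0<c<1$.
- A monotone noise whose tails decay faster than $e^{-Ax\log x}$ for every $A$ is Gaussian.
- A monotone noise need not be infinitely divisible. However, a Lévy process has monotone increments over every time step if and only if they are self-decomposable.

Necessity is proved with superposition codes. Their MMSE jumps at the decoding threshold, a phenomenon well known in Gaussian noise [10], [11]. We show that unless the channels are ordered, the jump can be made to point in the wrong direction.

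Section IV compares two different noises. It contains the converse to the data processing inequality for tails heavier than Gaussian, the extension of Cramér's theorem, and an application to wiretap channels. Section V treats inputs of fixed dimension. It includes an explicit input in uniform noise for which raising the amplitude by one percent multiplies the MMSE by more than twelve.

Throughout, inputs and auxiliary variables are independent of the noise, logarithms are natural, and constants count as Gaussian. $N_{\mathsf G}$ is an independent standard Gaussian variable.

We use two continuity properties. First, $\sqrt{\mathsf{mmse}(V|Y)}$ is $1$-Lipschitz in $V\in L^2$ [1, Lemma 1]. Second, if $\|V\|\le A$ under two laws $P,Q$ of $(V,Y)$, then

$$|\mathsf{mmse}_P(V|Y)-\mathsf{mmse}_Q(V|Y)|\le 4A^2d_{\rm TV}(P,Q),\tag{4}$$

because estimators can be confined to the ball of radius $A$. Truncating $V$ and combining the two, we obtain

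$$V_k\xrightarrow{L^2}V,\quad P_{VY_k}\xrightarrow{\rm TV}P_{VY}\quad\Longrightarrow\quad \mathsf{mmse}(V_k|Y_k)\to\mathsf{mmse}(V|Y).\tag{5}$$

See [1], [12] for continuity under weaker modes of convergence.

## II. The Less Noisy Order

### A. Mutual information and MMSE

**Definition 1.** $N_1$ is *less noisy* than $N_2$ if

$$I(U;X+N_1)\ge I(U;X+N_2)\tag{6}$$

for every pair $(U,X)$ with $U$ finite-valued and $X$ real.

**Remark 1.** If (6) fails, it fails for a bounded $X$ with a density. Indeed, truncating $X$ at a high level changes the law of $(U,X+N_j)$ little in total variation, and hence changes both sides little, since $U$ is finite-valued. Next, add an independent uniform variable on $[0,\epsilon]$ to $X$. The left side does not increase, and the right side is lower semicontinuous as $\epsilon\to0$.

The next lemma is the MMSE form of the characterization in [8], [9]. We include a proof for general alphabets.

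**Lemma 1.** *$N_1$ is less noisy than $N_2$ if and only if*

$$\mathsf{mmse}(V|X+N_1)\le\mathsf{mmse}(V|X+N_2)\tag{7}$$

*for all real $V,X$ with $\mathbb E[V^2]<\infty$. In that case, for every $n$ and every square-integrable $X^n$,*

$$\mathsf{mmse}(X^n|X^n+N_1^n)\le\mathsf{mmse}(X^n|X^n+N_2^n).\tag{8}$$

*Proof:* Write $Y_j=X+N_j$. Let $V$ be bounded and centered, and let $U=\pm1$ with conditional probabilities $(1\pm\epsilon V)/2$ given $(V,X)$. Then

$$I(U;Y_j)=\frac{\epsilon^2}{2}\,\mathbb E\big[\mathbb E[V|Y_j]^2\big]+O(\epsilon^4).$$

Thus (6) gives (7) for bounded $V$, and for all $V$ by approximation in $L^2$.

Conversely, label the values of $U$ by distinct real numbers. The MMSE representation of entropy [2] gives

$$H(U|Y_j)=\frac12\int_0^\infty\mathsf{mmse}(U|Y_j,\sqrt\gamma U+N_{\mathsf G})\,d\gamma.$$

Applying (7) conditionally on $\sqrt\gamma U+N_{\mathsf G}$ yields (6).

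For (8), replace $N_1$ by $N_2$ in one coordinate at a time. At each step apply (7), conditionally on the other $n-1$ outputs, to each component of $X^n$. ∎

### B. A criterion in terms of characteristic functions

**Lemma 2.** *Let $N_1$ be less noisy than $N_2$. Let $p:\mathbb R\to\mathbb C$ and $q:\mathbb R\to(0,\infty)$ be continuous and $T$-periodic. Put $p_j(y)=\mathbb E[p(y-N_j)]$ and $q_j(y)=\mathbb E[q(y-N_j)]$. Then*

$$\int_0^T\frac{|p_2|^2}{q_2}\,dy\le\int_0^T\frac{|p_1|^2}{q_1}\,dy.\tag{9}$$

*Proof:* Appendix A. ∎

A kernel $K$ is *positive semidefinite* if $\sum_{k,l}a_k\bar a_lK(s_k,s_l)\ge0$ for all finite families $s_k\in\mathbb R$, $a_k\in\mathbb C$.

**Theorem 1.** *Let $N_1,N_2$ have characteristic functions $\varphi_1,\varphi_2$.*

1) *If $N_1$ is less noisy than $N_2$, then $|\varphi_2|\le|\varphi_1|$ on $\mathbb R$.*
2) *If $\varphi_1$ and $\varphi_2$ have no real zeros, then $N_1$ is less noisy than $N_2$ if and only if $K_{N_2}-K_{N_1}$ is positive semidefinite.*

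*Proof:* For 1), take $q=1$ and $p(y)=e^{-isy}$ in (9), so that $p_j=\varphi_j(s)p$.

For 2), given finite families $(s_k)$ and $(a_k)$, define

$$g(x)=\sum_ka_ke^{is_kx},\qquad h_j(y)=\sum_k\frac{a_ke^{is_ky}}{\varphi_j(s_k)}.$$

For every $x$,

$$\mathbb E[h_j(x+N_j)]=g(x),\tag{10}$$

$$\mathbb E|h_j(x+N_j)|^2=\sum_{k,l}a_k\bar a_le^{i(s_k-s_l)x}K_{N_j}(s_k,s_l).\tag{11}$$

(Sufficiency) By (10) and (11), the two estimators have the same conditional mean, and $h_1$ has the smaller conditional second moment. Therefore

$$\mathbb E|V-h_1(X+N_1)|^2\le\mathbb E|V-h_2(X+N_2)|^2.$$

Here $h_2$ is an arbitrary trigonometric polynomial, and these are dense in $L^2(P_{X+N_2})$. This proves (7).

(Necessity) By continuity of the kernels we may take the $s_k$ rational, so that $g,h_1,h_2$ have a common period $T$. Let $q$ be a positive continuous probability density on $\mathbb R/T\mathbb Z$, and let $p$ be a $T$-periodic trigonometric polynomial. With all integrals over one period, (10) gives $\int h_1p_1=\int gp=\int h_2p_2$. By the Cauchy–Schwarz inequality and (9),

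$$\Big|\int h_1p_1\Big|^2\le\int|h_2|^2q_2\cdot\int\frac{|p_1|^2}{q_1}.$$

Since $\varphi_1$ has no zeros, $p_1$ ranges over all $T$-periodic trigonometric polynomials. Letting $p_1\to\bar h_1q_1$ uniformly gives $\int|h_1|^2q_1\le\int|h_2|^2q_2$. Now let $q$ converge weakly to the point mass at zero. We obtain $\mathbb E|h_1(N_1)|^2\le\mathbb E|h_2(N_2)|^2$, which is the assertion by (11). ∎

**Remark 2.** The condition in part 2) says that

$$\Theta\Big(\frac{e^{isN_2}}{\varphi_2(s)}\Big)=\frac{e^{isN_1}}{\varphi_1(s)},\qquad s\in\mathbb R,\tag{12}$$

extends to a linear $L^2$ contraction $\Theta$, defined on all square-integrable functions of $N_2$.

## III. Monotonicity in SNR

### A. Characterization

**Theorem 2.** *For any real random variable $N$ with characteristic function $\varphi$, the following are equivalent:*

a) *$N$ is monotone;*

b) *$cN$ is less noisy than $N$ for every $0<c<1$;*

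c) *$\varphi$ has no real zeros, and $K_N(s,t)-K_N(cs,ct)$ is positive semidefinite for every $0<c<1$.*

Condition a) concerns only the estimation of the input itself, whereas b) concerns every variable correlated with the input. The following lemma connects them. The underlying principle, that a codebook above the decoding threshold is of no help in estimating individual letters, appears in [10], [11], [13].

**Lemma 3.** *Let $U$ be finite-valued, let $X$ be a bounded random vector in $\mathbb R^L$, and put $Y_j=X+N_j^L$. Suppose $I(U;Y_1)<I(U;Y_2)$. For every $\epsilon>0$ there are an integer $m$ and a bounded input $X^n$, $n=mL$, such that*

$$\tfrac1m\mathsf{mmse}(X^n|X^n+N_1^n)\ge\mathsf{mmse}(X|Y_1)-\epsilon,\tag{13}$$

$$\tfrac1m\mathsf{mmse}(X^n|X^n+N_2^n)\le\mathsf{mmse}(X|Y_2,U)+\epsilon.\tag{14}$$

*Proof:* Appendix B. ∎

*Proof of Theorem 2:* The implication c) ⇒ b) follows from Theorem 1, since $K_{cN}(s,t)=K_N(cs,ct)$. The implication b) ⇒ a) follows from (8) after rescaling the input.

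b) ⇒ c). By Theorem 1 we need only exclude real zeros. Suppose $s_0$ is the smallest positive zero of $\varphi$. Fix an integer $k\ge2$ and a positive continuous $2\pi$-periodic function $\theta$, and let $\delta=s_0/k$. Apply Lemma 2 with $N_1=cN$, $N_2=N$, $T=2\pi/\delta$ and

$$q(y)=\theta(\delta y),\qquad p(y)=\frac{e^{-i(s_0-\delta)y}}{\varphi(c(s_0-\delta))}-\frac{e^{-is_0y}}{\varphi(cs_0)}.$$

The second term contributes nothing to $p_2$. Substituting $u=\delta y$ in (9) gives

$$\Big|\frac{\varphi(s_0-\delta)}{\varphi(c(s_0-\delta))}\Big|^2\int_0^{2\pi}\frac{du}{\mathbb E[\theta(u-\delta N)]}\le\int_0^{2\pi}\frac{|1-e^{iu}|^2\,du}{\mathbb E[\theta(u-c\delta N)]}.$$

Let $c\uparrow1$ and then $k\to\infty$. By bounded convergence,

$$\int_0^{2\pi}\frac{du}{\theta(u)}\le\int_0^{2\pi}\frac{|1-e^{iu}|^2}{\theta(u)}\,du.$$

This is false when $1/\theta$ is concentrated near zero modulo $2\pi$.

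a) ⇒ b). Write $Y_\sigma=X+\sigma N$. Suppose a) holds, but $I(U;Y_c)<I(U;Y_1)$ for some $c<1$ and some $(U,X)$. By Remark 1 we may assume that $|X|\le A$ and that $X$ has a density $f_X$. The function $M(\sigma)=\mathsf{mmse}(X|Y_\sigma)$ has three properties.

- It is nondecreasing, by a).
- It satisfies $M(c)>0$. Otherwise $Y_c$ determines $X$, and $I(U;Y_c)=I(U;X)\ge I(U;Y_1)$.
- It is continuous. Indeed, $M(\sigma)=\mathbb E[X^2]-\int u_\sigma^2/v_\sigma$, where $u_\sigma$ and $v_\sigma$ are the convolutions of $xf_X(x)$ and $f_X(x)$ with $P_{\sigma N}$. Both are $L^1$-continuous in $\sigma$, and $u^2/v$ is Lipschitz on the cone $|u|\le Av$.

Choose a finite quantization $Q$ of $X$ with $\mathsf{mmse}(X|Q)\le M(c)/2$. Using an independent coin, let $U'=(U,Q)$ with probability $\eta$, and $U'=(U,*)$ otherwise. For small $\eta>0$,

$$I(U';Y_c)\le I(U;Y_c)+\eta H(Q)<I(U;Y_1)\le I(U';Y_1).\tag{15}$$

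With $\kappa=\eta M(c)/2>0$, we also have for all $\sigma\in[c,1]$

$$\mathsf{mmse}(X|Y_\sigma,U')\le(1-\eta)M(\sigma)+\frac{\eta M(c)}2\le M(\sigma)-\kappa.\tag{16}$$

Divide $[c,1]$ into finitely many intervals on each of which $M$ increases by less than $\kappa$. By (15), one of them, say $[\sigma,\sigma']$, satisfies $I(U';Y_\sigma)<I(U';Y_{\sigma'})$. By (16),

$$\mathsf{mmse}(X|Y_{\sigma'},U')<M(\sigma).$$

Lemma 3 with $N_1=\sigma N$ and $N_2=\sigma'N$ now gives an input whose MMSE is strictly smaller at the larger noise level $\sigma'$. This contradicts a). ∎

**Remark 3.** An average power constraint would not change Theorem 2. Appending zero coordinates to an input leaves (2) unchanged and makes the power per coordinate arbitrarily small.

### B. Light-tailed noise

We use Ostrovskii's extension of the Marcinkiewicz theorem [14], [15]: *if a characteristic function extends to an entire function $\varphi$ without zeros, and*

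$$\log^+\log\max_{|z|\le r}|\varphi(z)|=o(r),\qquad r\to\infty,\tag{17}$$

*then the distribution is Gaussian.*

**Theorem 3.** *Let $N$ be non-Gaussian, with*

$$\lim_{x\to\infty}\frac{-\log\mathbb P\{|N|>x\}}{x\log x}=\infty.\tag{18}$$

*Then $cN$ is less noisy than $N$ for at most countably many $c\in(0,1)$. Consequently, a noise satisfying (18) is monotone if and only if it is Gaussian.*

*Proof:* Fix $A>0$. For large $r$ and $x\ge x_r=e^{(r+1)/A}$, (18) gives $e^{rx}\mathbb P\{|N|>x\}\le e^{-x}$. Hence

$$\mathbb E[e^{r|N|}]=1+r\int_0^\infty e^{rx}\mathbb P\{|N|>x\}\,dx\le e^{rx_r}+r.$$

Since $A$ is arbitrary, $\varphi$ is entire and satisfies (17). It therefore has a zero $z_0\ne0$, which we choose real if possible.

Let $cN$ be less noisy than $N$. We claim that $\varphi(z_0/c)=0$. If $z_0$ is real, this follows from the inequality $|\varphi(s)|\le|\varphi(cs)|$ of Theorem 1. Otherwise $\varphi$ has no real zeros, and (12) gives

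$$\varphi(cz)\,\Theta(e^{izN})=\varphi(z)\,e^{iczN}$$

for real $z$. Both sides are entire $L^2$-valued functions, so the identity holds on $\mathbb C$. Taking $z=z_0/c$ proves the claim.

As $\varphi$ has at most countably many zeros, at most countably many $c$ qualify. The last assertion follows from Theorem 2. ∎

Theorem 3 rules out every nonconstant bounded noise and every non-Gaussian finite mixture of Gaussians. It also rules out the densities proportional to $e^{-|x|^p}$ with $p>1$, $p\ne2$, although $p=1$ and $p=2$ are both monotone.

**Remark 4.** No finite value of the limit in (18) suffices. Consider the Dickman law, with

$$\varphi(s)=\exp\int_0^1(e^{isx}-1)\,\frac{dx}{x}.$$

It is self-decomposable, since $\varphi(s)/\varphi(cs)$ is the same expression with the integral over $[c,1]$. It satisfies $-\log\mathbb P\{N>x\}\sim x\log x$ [4, Theorem 26.1]. Thus $N/A$ is monotone and non-Gaussian, and its limit in (18) equals $A$.

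### C. Relation to self-decomposability

Self-decomposable laws are infinitely divisible [4, Section 15]. The first part of the next result therefore shows that channel degradation does not account for all monotone noises.

**Theorem 4.**

1) *Let $N=N_{\mathsf G}+W+B$ with independent terms, where $W$ is exponential with mean one and $B$ is Bernoulli with $\mathbb P\{B=1\}=1/10$. Then $N$ is monotone but not infinitely divisible.*
2) *Let $(L_\tau)_{\tau\ge0}$ be a real Lévy process. Then $L_\tau$ is monotone for every $\tau>0$ if and only if $L_1$ is self-decomposable.*

*Proof:* Appendix C. ∎

The noise in part 1) ceases to be monotone if $W$ is removed, by Theorem 3. It also ceases to be monotone if $B$ is made equiprobable, since then $\varphi(\pi)=0$.

## IV. Comparison of Two Noises

### A. A converse to the data processing inequality

The proof of Theorem 2 compares nearby channels. Under a tail condition, any two additive channels can be compared, and a failure of (8) is always unbounded.

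**Theorem 5.** *Let $N_1$ have a density $f$ such that $\liminf x^{-2}\log f(x)\ge0$ as $x\to+\infty$ or as $x\to-\infty$. Let $N_2$ be arbitrary. If $N_1$ is less noisy than $N_2$, then (8) holds for all square-integrable inputs. Otherwise, for every $C>0$ there are $n$ and a bounded $X^n$ with*

$$\mathsf{mmse}(X^n|X^n+N_1^n)>C\,\mathsf{mmse}(X^n|X^n+N_2^n).\tag{19}$$

*Proof:* The first assertion is Lemma 1. For the second, choose $(U,X)$ with $X$ bounded and

$$\Delta=I(U;X+N_2)-I(U;X+N_1)>0.$$

We use this surplus as a secret key that describes a sparse signal, in the spirit of [13]. By reflection, assume that the tail condition holds at $+\infty$.

Fix $\eta>0$. Let $S$ equal $a$ with probability $p=e^{-\eta a^2}$, and zero otherwise. As $a\to\infty$, we have $H(S)\sim\eta a^2p\to0$. Moreover,

$$\mathsf{mmse}(S|S+N_1)=a^2p\,\mathbb E\Big[\frac{(1-p)f(N_1+a)}{pf(N_1)+(1-p)f(N_1+a)}\Big]\sim a^2p.\tag{20}$$

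The last step is bounded convergence, since $f(x+a)/p\to\infty$ for each $x$.

Let $S^r$ consist of $r=\lfloor\Delta/(2H(S))\rfloor$ independent copies of $S$, independent of $(U,X)$. Put $\tilde U=(U,S^r)$, $\tilde X=(X,S^r)$ and $\tilde Y_j=\tilde X+N_j^{r+1}$. Then

$$I(\tilde U;\tilde Y_1)\le I(U;X+N_1)+\Delta/2<I(\tilde U;\tilde Y_2).$$

For large $a$, (20) gives $\mathsf{mmse}(\tilde X|\tilde Y_1)\ge\Delta/(4\eta)$. On the other hand, $\mathsf{mmse}(\tilde X|\tilde Y_2,\tilde U)\le\mathsf{var}X$. For small $\eta$, Lemma 3 yields (19). ∎

**Remark 5.** For the density $\frac12|x|e^{-|x|}$, we have $\varphi(s)=(1-s^2)/(1+s^2)^2$. The inequality $|\varphi(s)|\le|\varphi(cs)|$ fails at $s=1/c$ for every $c<1$. By Theorems 1 and 5, for *every* pair $\mathsf{snr}<\mathsf{snr}'$ and every $C$, some input has

$$\mathsf{mmse}(X^n,N,\mathsf{snr}')>C\,\mathsf{mmse}(X^n,N,\mathsf{snr}).$$

In this noise no increase in power, however large, helps all inputs.

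### B. Cramér's theorem for the less noisy order

Cramér's theorem [14] states that a convolution factor of a Gaussian law is Gaussian. A convolution factor of $N_2$ is less noisy than $N_2$, and the converse fails in general by Theorems 2 and 4. The weaker hypothesis nevertheless gives the same conclusion.

**Theorem 6.** *A real random variable $N_1$ is less noisy than $N_2\sim\mathcal N(0,v)$ if and only if $N_1$ is Gaussian with variance at most $v$.*

*Proof:* Sufficiency is data processing. For necessity, Theorem 1 shows that $\varphi_1$ has no real zeros and that (12) defines a contraction.

The $L^2$-valued function $z\mapsto e^{izN_2+vz^2/2}$ is entire, with norm $e^{v|z|^2/2}$. For real $t$, define

$$F_t(z)=\mathbb E\big[e^{itN_1}\,\Theta(e^{izN_2+vz^2/2})\big].$$

Then $F_t$ is entire and $|F_t(z)|\le e^{v|z|^2/2}$. For real $s$, we have $F_t(s)=\varphi_1(s+t)/\varphi_1(s)$. Hence $F_t(z)F_{-t}(z+t)=1$ on $\mathbb R$, and therefore on $\mathbb C$. So $F_t$ has no zeros. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two.

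Let $\ell$ be the continuous logarithm of $\varphi_1$. We have shown that $\ell(s+t)-\ell(s)$ is a polynomial in $s$ of degree at most two, for each $t$. All fourth differences of $\ell$ therefore vanish, so $\ell$ is a polynomial. Thus $\varphi_1$ is entire, has no zeros and satisfies (17), and $N_1$ is Gaussian. The bound on its variance follows from $|\varphi_2|\le|\varphi_1|$. ∎

**Corollary 1.** *Consider a memoryless additive-noise wiretap channel in which the intended receiver has Gaussian noise, of any variance, and the eavesdropper has any non-Gaussian noise. The secrecy capacity is positive under every positive average power constraint.*

*Proof:* Let $N_2$ be the receiver's noise and $N_1$ the eavesdropper's. By Theorem 6 and Remark 1, $I(U;X+N_2)-I(U;X+N_1)>0$ for some finite-valued $U$ and bounded $X$. This difference is an achievable secrecy rate [16], [17]. Transmitting during a small fraction of the time meets the power constraint. ∎

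A related conclusion for Gaussian wiretap channels with quantized outputs was obtained in [18].

## V. Inputs of Fixed Dimension

**Theorem 7.**

1) *Let $N$ have density $e^{-\Psi}$, where $\Psi\in C^2(\mathbb R)$ and $|\Psi''-\alpha|\le\alpha n^{-1/4}$ for some $\alpha>0$. Then $N$ is $n$-monotone.*
2) *Let $N$ have a log-concave density. Then $N$ is $1$-monotone, and $I(X^n;\sqrt{\mathsf{snr}}X^n+N^n)$ is nondecreasing in $\mathsf{snr}$ for every $n$ and every finite-valued $X^n$.*

*Proof:* Appendix D. ∎

The first assertion of part 2) recovers the consequence of [5] mentioned in Section I.

**Corollary 2.** *For every $n$ there is a noise that is $n$-monotone but not monotone.*

*Proof:* Take $\Psi(x)=x^2/2+n^{-1/4}\cos x$ plus a normalizing constant, and apply Theorems 7 and 3. ∎

For uniform noise, which is log-concave, a counterexample can be written down. Let $N$ be uniform on $[0,1]$. Let $X^n$ be uniform on the points of $\{1,\dots,2k\}^n$ whose coordinates all have the same parity. Given $Y^n=X^n+\sigma N^n$, the input is uniform on those points that lie in the cube $Y^n-[0,\sigma]^n$. Denote by $M_n(\sigma)$ the limit of $\mathsf{mmse}(X^n|Y^n)$ as $k\to\infty$. In this limit the boundary of the grid can be ignored.

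For $\sigma=2$ the cube contains two input points, which differ by one in each coordinate. Hence $M_n(2)=n/4$.

For $\sigma=2+\delta$ with $0<\delta<1$, each side of the cube independently contains three integers with probability $3\delta/\sigma$, and two otherwise. If exactly one side contains three, the cube contains three input points. The conditional variance is then $2/3$ in that coordinate and $2/9$ in each of the others. For fixed $n$, as $\delta\to0$,

$$M_n(2+\delta)-M_n(2)=\frac{3n\delta}{2}\Big(\frac23+\frac{2(n-1)}9-\frac n4\Big)+O(\delta^2)=\frac{n(16-n)}{24}\,\delta+O(\delta^2).$$

Thus uniform noise is not $17$-monotone.

Now fix $\delta$ and let $n\to\infty$. On a side with three integers, the true parity is the repeated one with probability $2/3$. A majority vote therefore recovers the parity with probability tending to one. Given the parity, a coordinate has conditional variance one with probability $2\delta/\sigma$, and zero otherwise. Hence $M_n(2+\delta)<n\delta$ for large $n$, while $M_n(2)=n/4$. The choice $\delta=0.02$ gives the example announced in Section I.

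We do not characterize $n$-monotonicity for a fixed $n$, and we do not know whether Theorem 5 holds without its tail condition.

## Appendix A: Proof of Lemma 2

Normalize $q$ to be the density of a random variable $X_0$ on $[0,T)$, and put $V=p(X_0)/q(X_0)$. Let $J$ be independent and uniform on $\{1,\dots,k\}$, and let $X=X_0+TJ$. Write

$$X_0+N_j=\bar Y_j+TL_j,\qquad \bar Y_j\in[0,T),\quad L_j\in\mathbb Z.$$

Observing $X+N_j$ is equivalent to observing $(\bar Y_j,J+L_j)$. The laws of $(V,\bar Y_j,J+L_j)$ and $(V,\bar Y_j,J)$ are at total variation distance at most $\mathbb E[\min\{1,|L_j|/k\}]$, which tends to zero as $k\to\infty$. By (4),

$$\mathsf{mmse}(V|X+N_j)\to\mathsf{mmse}(V|\bar Y_j)=\mathbb E|V|^2-\int_0^T\frac{|p_j|^2}{q_j}\,dy.$$

The equality holds because $\bar Y_j$ has density $q_j$ and $\mathbb E[V|\bar Y_j=y]=p_j(y)/q_j(y)$. Applying (7) to the real and imaginary parts of $V$ gives (9). ∎

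## Appendix B: Proof of Lemma 3

We use the soft-covering bound [17], [19]. Suppose $M$ codewords are drawn independently from $P_S$, and a uniformly chosen one is sent through a channel $P_{Z|S}$. For every $\tau$, the expected total variation distance between the output law and $P_Z$ is at most

$$\mathbb P\{\imath(S;Z)>\tau\}+\tfrac12\sqrt{e^\tau/M},\tag{21}$$

where $\imath$ is the information density.

Let $\|X\|\le A$, and choose $I(U;Y_1)<R'<R<I(U;Y_2)$. Draw a codebook of $M=\lceil e^{mR}\rceil$ words of length $m$, with i.i.d. entries of law $P_U$. Choose a codeword uniformly and pass its letters independently through $P_{X|U}$. For each codebook this defines a bounded input $(X_1,\dots,X_m)\in\mathbb R^{mL}$.

*First channel.* Fix $l$ and apply (21), with $\tau=mR'$, to the channel whose output consists of $X_l$ and all $m$ noisy letters. Its information density is a sum of $m-1$ i.i.d. terms of mean $I(U;Y_1)$, plus one term bounded above by $\max_u\log(1/P_U(u))$. By the law of large numbers, (21) tends to zero, uniformly in $l$.

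Under the reference law the letters are i.i.d., so the MMSE of $X_l$ is $\mathsf{mmse}(X|Y_1)$. By (4), the left side of (13) is at least $\mathsf{mmse}(X|Y_1)$ minus $4A^2$ times the average over $l$ of the total variation distances. This average tends to zero in mean. Hence (13) holds with probability tending to one over the codebook.

*Second channel.* Since $R<I(U;Y_2)$, the random coding theorem gives a decoder whose error probability tends to zero in mean over the codebook. Apply the estimator $\mathbb E[X|Y_2=\cdot\,,U=\cdot\,]$ to each noisy letter and the corresponding decoded letter.

With the true codeword in place of the decoded one, the mean-square error per letter is the average, over all $mM$ codebook entries, of a fixed bounded function of the entry. It converges in probability to $\mathsf{mmse}(X|Y_2,U)$. Decoding errors add at most $4A^2$ times their probability. Hence (14) also holds with probability tending to one, and some codebook satisfies both inequalities. ∎

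## Appendix C: Proof of Theorem 4

1) With $\rho=1/9$,

$$\varphi(s)=\frac{e^{-s^2/2}}{1-is}\cdot\frac{1+\rho e^{is}}{1+\rho},$$

which has no real zeros. Define

$$\lambda(s)=\frac{s\varphi'(s)}{\varphi(s)}=-s^2+\mathbb E[e^{isW}-1]+is\sum_{k\ge1}(-1)^{k-1}\rho^ke^{iks}$$

and $\Gamma(s,t)=\lambda(s-t)-\lambda(s)-\overline{\lambda(t)}$. Then

$$K_N(s,t)-K_N(cs,ct)=\int_c^1K_N(us,ut)\,\Gamma(us,ut)\,\frac{du}{u}.$$

By Theorem 2, it suffices to show that $\varphi(s-t)\Gamma(s,t)$ is positive semidefinite.

Let $h(y)=\sum_ja_je^{is_jy}$, and let $W'$ be an independent copy of $W$. Treating the three terms of $\lambda$ separately gives

$$\begin{aligned}\sum_{j,l}a_j\bar a_l\,\varphi(s_j-s_l)\Gamma(s_j,s_l)={}&2\,\mathbb E|h'(N)|^2+\mathbb E|h(N+W')-h(N)|^2\\&+2\sum_{k\ge1}(-1)^{k-1}\rho^k\,\mathrm{Re}\,\mathbb E\big[h'(N+k)\,\overline{(h(N+k)-h(N))}\big].\end{aligned}\tag{22}$$

For $u\ge0$, the density of $W+u$ is at most $e^u$ times that of $W$. Hence

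$$\|h'(N+u)\|_2\le e^{u/2}\|h'(N)\|_2,\qquad \|h(N+k)-h(N)\|_2\le ke^{k/2}\|h'(N)\|_2.$$

Since $e\rho<1/3$, the last term of (22) has absolute value at most

$$2\sum_{k\ge1}k3^{-k}\,\mathbb E|h'(N)|^2=\tfrac32\,\mathbb E|h'(N)|^2.$$

Thus (22) is nonnegative, and $N$ is monotone.

Next,

$$\log\frac{1+\rho e^{is}}{1+\rho}=\sum_{k\ge1}(-1)^{k-1}\frac{\rho^k}{k}(e^{iks}-1).$$

If $N$ were infinitely divisible with Lévy measure $\nu$, uniqueness of the Lévy–Khintchine representation would give

$$\nu+\sum_{k\text{ even}}\frac{\rho^k}{k}\delta_k=\frac{e^{-x}}{x}\mathbf 1_{\{x>0\}}\,dx+\sum_{k\text{ odd}}\frac{\rho^k}{k}\delta_k.$$

Only the left side has an atom at $2$, a contradiction.

2) Let $e^{\tau\ell}$ be the characteristic function of $L_\tau$, and put $r(s)=e^{\ell(s)-\ell(cs)}$.

If $L_1$ is self-decomposable, then $r$ is an infinitely divisible characteristic function [4, Proposition 15.5]. Hence every $L_\tau$ is self-decomposable, and so monotone.

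Conversely, $K_{L_\tau}=e^{\tau d}$, where $d(s,t)=\ell(s-t)-\ell(s)-\overline{\ell(t)}$. Divide the kernel in Theorem 2 c) by $\tau$ and let $\tau\downarrow0$. This shows that $d(s,t)-d(cs,ct)$ is positive semidefinite. By the Schur product theorem, so is its exponential, which equals $r(s-t)/(r(s)\overline{r(t)})$. By Bochner's theorem, $r$ is a characteristic function for every $0<c<1$. Thus $L_1$ is self-decomposable. ∎

## Appendix D: Proof of Theorem 7

1) By (5), we may assume that $X=X^n$ is bounded. Put $M(t)=\mathsf{mmse}(X|tX+N^n)$, which is continuous by (4) because $N$ has a density. Fix $t>0$ and let $Y=tX+N^n$. Denote by $g(y)$ and $\Sigma(y)$ the conditional mean and covariance matrix of $X$ given $Y=y$.

Differentiating the posterior gives

$$\partial_kg_j(y)=\mathsf{cov}\big(X_j,-\Psi'(y_k-tX_k)\,\big|\,Y=y\big)=\alpha t\big(\Sigma_{jk}+\mathsf{cov}(X_j,\zeta_k|Y=y)\big),\tag{23}$$

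where $\zeta_k=-\Psi'(y_k-tX_k)/(\alpha t)-X_k$ is an $n^{-1/4}$-Lipschitz function of $X_k$. In particular $g$ has bounded continuous derivatives, and

$$\sum_k\mathsf{var}(\zeta_k|Y=y)\le n^{-1/2}\operatorname{tr}\Sigma\le(\operatorname{tr}\Sigma^2)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_{j,k}\Sigma_{jk}\,\mathsf{cov}(X_j,\zeta_k|Y=y)\Big|\le(\operatorname{tr}\Sigma^3)^{1/2}(\operatorname{tr}\Sigma^2)^{1/4}\le\operatorname{tr}\Sigma^2.\tag{24}$$

Now $M(u)\le\mathbb E\|X-g(uX+N^n)\|^2$, with equality at $u=t$. The derivative of this upper bound at $u=t$ is

$$-2\,\mathbb E\sum_{j,k}\Sigma_{jk}(Y)\,\partial_kg_j(Y),$$

which is nonpositive by (23) and (24). So the continuous function $M$ has nonpositive upper right derivative everywhere, and is nonincreasing.

2) The density of $N+\epsilon N_{\mathsf G}$ converges to that of $N$ in $L^1$, and its negative logarithm satisfies $0\le\Psi''\le\epsilon^{-2}$. Both assertions pass to this limit, so we may assume these bounds on $\Psi''$. Part 1) with $n=1$ and $\alpha=\epsilon^{-2}/2$ then gives $1$-monotonicity.

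For finite-valued $X$, let $\pi(x|y)$ be the posterior at gain $t$. Then

$$H(X|uX+N^n)\le-\mathbb E\log\pi(X|uX+N^n),$$

with equality at $u=t$. The gradient of $\log\pi$ in $y$ is bounded, and the derivative of the right side at $u=t$ is $-\mathbb E\sum_k\partial_kg_k(Y)$. By (23), each $\partial_kg_k$ is the covariance of $X_k$ with a nondecreasing function of $X_k$, and is therefore nonnegative. As in part 1), the conditional entropy is nonincreasing in the gain. ∎
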